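\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,fullpage}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\title{Elementary Proofs of R\'enyi Differential Privacy for Posterior Sampling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Geumlek, Song and Chaudhuri \cite{GSC} showed that one posterior sample meets any prescribed level of R\'enyi Differential Privacy (RDP) once the likelihood is weakened enough or the prior is strengthened enough. We give short, self-contained proofs in both of their settings. For exponential families, one change of variables in the prior handles the two mechanisms together and replaces an asymptotic analysis of posterior covariances. For generalized linear models, one application of the Pr\'ekopa--Leindler inequality gives the original bound with its original constant. We prove the case of that inequality which we need, so the arguments rest only on calculus and convexity.
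\end{abstract}

\section{Introduction}

People who contribute their records to an analysis cannot tell from its output whether they have been protected. Their assurance comes from a proof, and it is worth having proofs that are easy to check from beginning to end.

Posterior sampling is an appealing route to privacy because the analyst is already drawing a random output. The main result of Geumlek, Song and Chaudhuri \cite{GSC} is that this randomness can be tuned to reach any RDP guarantee. One may \emph{diffuse} the posterior by down-weighting the data, or \emph{concentrate} it by up-weighting the prior. They prove this for conjugate exponential families (their Theorems 13 and 14) and, with an explicit bound, for generalized linear models (GLMs) with a Gaussian prior (their Theorems 16 and 17).

The mechanisms are much simpler than their analyses. For exponential families, the proofs bound the Hessian of a log-partition function over all reachable posterior parameters and their extrapolations. The concentrated case imports an asymptotic covariance estimate whose hypotheses involve seventh derivatives. For GLMs, the known proofs of the bound rely on a log-Sobolev inequality, on Gaussian isoperimetry, or on localization.

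We prove all four theorems without these tools. In Section~\ref{sec:exp}, we treat every posterior as a Lipschitz tilt of the prior, so that a single moment of a single distribution has to be estimated. In Section~\ref{sec:glm}, we observe that the integral defining the R\'enyi divergence of order $\lambda$ fits directly into the Pr\'ekopa--Leindler inequality with weight $1/\lambda$. Complete proofs are in the appendix.

\section{Background}

\subsection{Privacy Model.}
Data sets have a fixed size $n$, and two of them are \emph{neighbors} if one is obtained from the other by replacing a record. We write $\|\cdot\|$ for the Euclidean norm.

\begin{definition}[R\'enyi divergence and RDP \cite{Mironov}]
For densities $P,Q$ and $\lambda>1$, let
\[
D_\lambda(P\|Q)=\frac1{\lambda-1}\log\int P^\lambda Q^{1-\lambda},
\]
and let $D_1(P\|Q)=\int P\log(P/Q)$. A mechanism is $(\lambda,\epsilon)$-RDP if its output densities $P,Q$ on any two neighbors satisfy $D_\lambda(P\|Q)\le\epsilon$.
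\end{definition}

\subsection{Posterior Sampling.}
Each mechanism below releases one exact draw from a density proportional to a power of the prior times a power of the likelihood. As in \cite{GSC}, the powers may depend on the model, the prior, $n$, $\lambda$ and $\epsilon$, but not on the records.

\subsection{Related Work.}
For exponential families, the closest work is \cite{GSC} itself. It treats the two mechanisms separately and takes its covariance estimate from Foulds et al.\ \cite{FGWC}. Our replacement combines two standard devices: comparing the integrals of two powers of a log-concave function by a dilation, and the power series bound for a centered sub-exponential variable (see \cite[Chapter 2]{Vershynin}).

For GLMs, \cite{GSC} follows Minami et al.\ \cite{MASN}. Strong log-concavity gives a log-Sobolev inequality, Herbst's argument turns it into sub-Gaussian concentration, and a second use of the inequality bounds the mean privacy loss. The shortest earlier derivation we know is that of Zhou and Liu \cite{ZL}. They write the divergence in terms of two exponential moments under the posterior, which removes the last step but retains the first two. Gopi, Lee and Liu \cite{GLL} obtain the same bound from an isoperimetric inequality, and Gopi et al.\ \cite{GLLST} extend their analysis to general norms by localization. These two papers establish Gaussian differential privacy, a stronger property that we do not address.

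Applying the Pr\'ekopa--Leindler inequality \cite{Prekopa,Leindler} to a strongly convex potential is an idea of Maurey \cite{Maurey}. Bobkov and Ledoux \cite{BL} use unequal weights and send one of them to zero to derive the log-Sobolev inequality; see also \cite{BGL}. Our computation is of the same kind. What we add is that stopping at the weight $1/\lambda$ already gives the privacy bound, so the log-Sobolev inequality, Herbst's argument and the conversion from concentration to RDP can all be skipped. The proof of the Pr\'ekopa--Leindler inequality that we include is the classical one (see \cite{Gardner}).

\section{RDP for Exponential Family Posterior Sampling}\label{sec:exp}

\subsection{Background: Exponential Families}

Consider the model
\[
p(x|\theta)=h(x)\,e^{S(x)\cdot\theta-A(\theta)},\qquad
A(\theta)=\log\int_{\mathcal X}h(x)\,e^{S(x)\cdot\theta}\,dx,\qquad \theta\in\Theta\subseteq\R^d .
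\]

\begin{definition}
The family is \emph{$\Delta$-bounded} if $\|S(x)-S(y)\|\le\Delta$ for all $x,y\in\mathcal X$. It is \emph{minimal} if $\Theta$ has an interior point and no nontrivial linear combination of the coordinates of $S$ is almost surely constant.
\end{definition}

We assume both properties. As $S$ is bounded, $A$ is finite and smooth on all of $\R^d$. Differentiating under the integral shows that $\nabla A$ and $\nabla^2A$ are the mean and covariance of $S$. In particular, $\nabla^2A$ is positive definite. Let $K$ be the convex hull of $S(\mathcal X)$. A point $s\in K$ is within $\Delta$ of every $S(x)$, and hence of $\nabla A(\theta)$. Therefore
\begin{equation}\label{eq:lip}
\theta\mapsto s\cdot\theta-A(\theta)\quad\text{is $\Delta$-Lipschitz for every }s\in K .
\end{equation}

The conjugate prior with parameter $\eta=(\chi,\alpha)$ has density $p(\theta|\eta)\propto e^{\chi\cdot\theta-\alpha A(\theta)}$ on $\Theta$. Let $E$ be the set of $\eta$ for which this function is integrable, and fix $\eta_0=(\chi_0,\alpha_0)\in E$.

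The natural parameter space is $\Theta=\R^d$. There $\alpha_0>0$ is automatic: otherwise the density $p$ would be convex, and $p(\theta)+p(-\theta)\ge2p(0)$ would contradict integrability. More generally, \emph{we allow any closed convex $\Theta$ together with $\alpha_0>0$}. Section~\ref{sec:ext} discusses other choices.

\subsection{Mechanisms and Privacy Guarantees}

For $r,m\in(0,1]$ and $s\in K$, define
\begin{equation}\label{eq:post}
\pi_m(\theta)=p(\theta\,|\,\eta_0/m),\qquad
P_s(\theta)\propto\pi_m(\theta)\,e^{rn(s\cdot\theta-A(\theta))}.
\end{equation}
The \emph{$(r,m)$-mechanism} releases a draw from $P_s$ with $s=\frac1n\sum_iS(x_i)$. Taking $m=1$ gives the Diffused Posterior mechanism of \cite{GSC}, and taking $r=1$ gives the Concentrated Posterior mechanism. One estimate covers both.

\begin{theorem}\label{thm:exp}
There is $a>0$, depending only on the family and $\eta_0$, with the following property. If $\lambda>1$, $r,m\in(0,1]$ and $\tau:=(2\lambda-1)n\Delta\, r\sqrt m/a\le1$, then
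\[
D_\lambda(P_s\|P_{s'})\le\frac{16\lambda}{\lambda-1}\,\tau^2\qquad\text{for all }s,s'\in K .
\]
\end{theorem}

The bound is a constant multiple of $r^2m$, so it falls below any $\epsilon>0$ once either $r$ or $m$ is small enough.

\begin{corollary}[Theorems 13 and 14 of \cite{GSC}]\label{cor:exp}
For every $\lambda>1$ and $\epsilon>0$ there are $r^*,m^*\in(0,1]$ such that the Diffused Posterior mechanism is $(\lambda,\epsilon)$-RDP for all $r\in(0,r^*]$, and the Concentrated Posterior mechanism is $(\lambda,\epsilon)$-RDP for all $m\in(0,m^*]$.
\end{corollary}

Since $s$ and $s'$ range over the whole convex hull, these values of $r$ and $m$ also pass the test in the first line of Algorithms 2 and 3 of \cite{GSC}. Theorem~\ref{thm:exp} compares arbitrary pairs of data sets, so its constants are conservative for neighbors. In practice one should still calibrate with the numerical search of \cite{GSC}.

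\subsection{Extension: Other Parameter Spaces}\label{sec:ext}

The statements in \cite{GSC} assume that $\eta_0$ is interior to $E$ and leave the shape of $\Theta$ implicit. Under that assumption, the diffused half of Corollary~\ref{cor:exp} holds for every measurable $\Theta$ and every $\alpha_0$, as we show at the end of Appendix~\ref{app:exp}.

The concentrated half is false in that generality, and neither of our two conventions can simply be dropped. Take one Bernoulli observation and a compact $\Theta$, so that $E=\R^2$. If $\Theta=[-1,1]$ and $\eta_0=0$, the two possible posteriors are distinct and do not depend on $m$. If $\Theta=[-2,-1]\cup[1,2]$ and $\eta_0=(\frac12,1)$, then $\pi_m$ tends to the uniform law on $\{-1,1\}$ as $m\to0$. The posterior probability of $\theta>0$ then tends to $e/(1+e)$ or $1/(1+e)$ according to the observation. In both examples the divergence stays away from zero.

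\section{RDP for Generalized Linear Models}\label{sec:glm}

\subsection{Background: Generalized Linear Models}

A record is now a pair $(x,y)$. As in \cite{GSC}, its likelihood has the canonical form
\[
p(y|w,x)=h(y)\exp\big(y\,w^\top x-A(w^\top x)\big),\qquad w\in\R^d,
\]
where the log-partition function $A$ is convex and $A'$ is the inverse link function.

\begin{assumption}\label{as}
Every record has $\|x\|\le c$ and $y\in[y_{\min},y_{\max}]$, and $A'$ takes values in $[\gamma_{\min},\gamma_{\max}]$. We put $B=\max\{|y_{\min}-\gamma_{\max}|,|y_{\max}-\gamma_{\min}|\}$.
\end{assumption}

Logistic regression has $B=1$. The loss $-\log p(y|w,x)$ is convex in $w$ with gradient $(A'(w^\top x)-y)x$, so it is $Bc$-Lipschitz.

\subsection{Mechanisms and Privacy Guarantees}

Given $\beta>0$ and $\rho\in(0,1]$, the mechanism releases a draw from
\begin{equation}\label{eq:glm}
p(w|D)\propto e^{-n\beta\|w\|^2/2}\prod_{i=1}^np(y_i|w,x_i)^\rho .
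\end{equation}
Recall that $U$ is \emph{$\mu$-strongly convex} if $U-\frac\mu2\|\cdot\|^2$ is convex. Equivalently, for all $u,v\in\R^d$ and $t\in[0,1]$,
\begin{equation}\label{eq:sc}
U((1-t)u+tv)\le(1-t)U(u)+tU(v)-\tfrac\mu2t(1-t)\|u-v\|^2 .
\end{equation}

\begin{theorem}\label{thm:glm}
Let $P,Q$ be positive probability densities on $\R^d$ such that $-\log P$ is $\mu$-strongly convex, with $\mu>0$, and $\log(P/Q)$ is $G$-Lipschitz. Then $D_\lambda(P\|Q)\le\lambda G^2/(2\mu)$ for every $\lambda\ge1$.
\end{theorem}

On neighboring data sets, the densities \eqref{eq:glm} meet these hypotheses with $\mu=n\beta$ and $G=2\rho Bc$. Indeed, all the losses are convex, and all but two of them cancel in the ratio. This gives the following.

\begin{corollary}[Theorems 16 and 17 of \cite{GSC}]
Under Assumption~\ref{as}, sampling from \eqref{eq:glm} is $\big(\lambda,\frac{2\rho^2c^2B^2}{n\beta}\lambda\big)$-RDP for all $\lambda\ge1$. In particular, given a target $(\lambda,\epsilon)$, any $\rho$ and $\beta$ with $2\rho^2c^2B^2\lambda\le n\beta\epsilon$ yield $(\tilde\lambda,\epsilon\tilde\lambda/\lambda)$-RDP for all $\tilde\lambda\ge1$.
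\end{corollary}

Direct sampling is the case $\rho=1$. The concentrated and diffused mechanisms of \cite{GSC} meet the last condition by raising $\beta$ and by lowering $\rho$, respectively. The same deduction applies to any convex Lipschitz loss and any strongly log-concave prior.

\section{Conclusion}

The tunable privacy guarantees of \cite{GSC} follow from two short convexity arguments, a dilation for exponential families and an interpolation for GLMs. In both settings, the bound is proportional to the square of the weight on the data divided by the strength of the prior. We neither use nor reprove the complementary results of \cite{GSC}: the range of finite orders for an unmodified exponential family posterior, the convexity criterion for calibration, and the lower bound for logistic regression.

\appendix
\section{Appendix}

\subsection{Proofs for Exponential Families}\label{app:exp}

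We first show that the prior $\pi_m$ has width of order at most $\sqrt m$. This step involves no data.

\begin{lemma}\label{lem:prior}
There are $\theta_*\in\R^d$ and $a>0$ such that $\E_{\theta\sim\pi_m}\,e^{a\|\theta-\theta_*\|/\sqrt m}\le4$ for all $m\in(0,1]$.
\end{lemma}

\begin{proof}
The function $V(\theta)=\alpha_0A(\theta)-\chi_0\cdot\theta$ has a positive definite Hessian. Its sublevel sets in $\Theta$ are closed and convex, and they have finite volume because $e^{-V}$ is integrable. A convex set with an interior point and finite volume is bounded, so $V$ has a minimizer $\theta_*$ on $\Theta$. Translating and subtracting a constant, we may assume that $\theta_*=0$ and $V(0)=0$. Then $\pi_m$ is proportional to $e^{-V/m}$, which is at most $e^{-V}$ on $\Theta$ and hence integrable.

Choose $a\in(0,\log2]$ such that $\nabla^2V\succeq4da\,I$ on the closed unit ball, and let $\theta\in\Theta$. If $\|\theta\|\le1$, Taylor's theorem and $\nabla V(0)\cdot\theta\ge0$ give $V(\theta)\ge2da\|\theta\|^2$. If $\|\theta\|\ge1$, convexity gives $V(\theta)\ge\|\theta\|\,V(\theta/\|\theta\|)\ge2da\|\theta\|$. So $V(\theta)\ge2da\sqrt m\,\|\theta\|$ whenever $\|\theta\|\ge\sqrt m$, and therefore
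\[
\frac{a\|\theta\|}{\sqrt m}\le a+\frac{V(\theta)}{2dm}\qquad\text{for all }\theta\in\Theta .
\]
Put $q=1-\frac1{2d}$. By convexity, $V(q\theta)\le qV(\theta)$ and $q\Theta\subseteq\Theta$. Hence
\[
\int_\Theta e^{a\|\theta\|/\sqrt m}\,e^{-V(\theta)/m}\,d\theta
\le e^a\int_\Theta e^{-qV(\theta)/m}\,d\theta
\le e^a\int_\Theta e^{-V(q\theta)/m}\,d\theta
\le e^aq^{-d}\int_\Theta e^{-V(\theta)/m}\,d\theta .
\]
Finally $e^a\le2$, and $q^d\ge\frac12$ by Bernoulli's inequality.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exp}]
All expectations are under $\pi_m$. Let $N(\theta)=a\|\theta-\theta_*\|/\sqrt m$, as in Lemma~\ref{lem:prior}. Suppose that $\phi$ is $(2\lambda-1)rn\Delta$-Lipschitz and $\E\phi=0$. By the definition of $\tau$, we have $|\phi(\theta)-\phi(\theta')|\le\tau(N(\theta)+N(\theta'))$. Averaging over $\theta'$ gives $|\phi|/\tau\le N+\E N$, so $\E e^{|\phi|/\tau}\le(\E e^N)^2\le16$ by Jensen's inequality. Since $\tau\le1$, comparing power series gives $1+\phi\le e^\phi\le1+\phi+\tau^2e^{|\phi|/\tau}$. Thus
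\begin{equation}\label{eq:mgf}
1\le\E e^\phi\le1+16\tau^2 .
\end{equation}
By \eqref{eq:lip} and \eqref{eq:post}, we can write $P_s\propto e^f\pi_m$ and $P_{s'}\propto e^g\pi_m$, where $f$ and $g$ are $rn\Delta$-Lipschitz and have mean zero. Applying \eqref{eq:mgf} to $f$, $g$ and $\lambda f-(\lambda-1)g$, we get
\[
e^{(\lambda-1)D_\lambda(P_s\|P_{s'})}
=\frac{\E e^{\lambda f-(\lambda-1)g}\;(\E e^g)^{\lambda-1}}{(\E e^f)^\lambda}
\le(1+16\tau^2)^\lambda\le e^{16\lambda\tau^2}. \qedhere
\]
\end{proof}

\paragraph{The diffused mechanism on an arbitrary $\Theta$.}
Our conventions on $\Theta$ and $\alpha_0$ were used only in Lemma~\ref{lem:prior}. If $\eta_0$ is interior to $E$, the case $m=1$ of that lemma holds without them. For small $b>0$, the points $\eta_0+(b\sigma,0)$ with $\sigma\in\{-1,1\}^d$ all lie in $E$, so $e^{b\|\theta\|}\le\sum_\sigma e^{b\sigma\cdot\theta}$ is $\pi_1$-integrable. By dominated convergence, $\E_{\pi_1}e^{a\|\theta\|}\le4$ for small $a>0$.

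\subsection{Proofs for Generalized Linear Models}

Call a function on $\R^d$ \emph{regular} if it is positive, continuous and bounded by a multiple of $e^{-\sum_j|w_j|}$. Fixing some of the coordinates preserves regularity. By dominated convergence, so does integrating one of them out.

\begin{lemma}[Pr\'ekopa--Leindler inequality]\label{lem:pl}
Let $0<t<1$. If $F_0,F_1,H$ are regular and $F_0(u)^{1-t}F_1(v)^t\le H((1-t)u+tv)$ for all $u,v\in\R^d$, then $(\int F_0)^{1-t}(\int F_1)^t\le\int H$.
\end{lemma}

\begin{proof}
For $d=1$, let $u,v:(0,1)\to\R$ be the quantile functions of the densities proportional to $F_0$ and $F_1$. They are increasing $C^1$ bijections with $F_0(u)u'=\int F_0$ and $F_1(v)v'=\int F_1$. The function $z=(1-t)u+tv$ is also such a bijection, and $z'\ge(u')^{1-t}(v')^t$ by the AM--GM inequality. So
\[
\int H=\int_0^1H(z)\,z'\ge\int_0^1\big(F_0(u)u'\big)^{1-t}\big(F_1(v)v'\big)^t=\Big(\int F_0\Big)^{1-t}\Big(\int F_1\Big)^t .
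\]
For $d>1$, integrate out the last coordinate of each function. By the case $d=1$, the three resulting functions satisfy the hypothesis on $\R^{d-1}$, and induction finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:glm}]
Let $\lambda>1$, $t=1-1/\lambda$, $f=\log(P/Q)$ and $F=P^\lambda Q^{1-\lambda}$. By strong convexity, $P$ is continuous with Gaussian decay. Since $f$ is Lipschitz, the functions $P$, $Q=Pe^{-f}$ and $F=Pe^{(\lambda-1)f}$ are all regular. For $z=(1-t)u+tv$, inequality \eqref{eq:sc} gives
\begin{align*}
F(u)^{1-t}Q(v)^t&=P(u)^{1-t}P(v)^t\,e^{t(f(u)-f(v))}\\
&\le P(z)\exp\Big(t\Big[G\|u-v\|-\frac{\mu}{2\lambda}\|u-v\|^2\Big]\Big)
\le P(z)\,e^{t\lambda G^2/(2\mu)},
\end{align*}
where the last step maximizes the quadratic in $\|u-v\|$. As $\int P=\int Q=1$, Lemma~\ref{lem:pl} yields
\[
e^{tD_\lambda(P\|Q)}=\Big(\int F\Big)^{1/\lambda}\le e^{t\lambda G^2/(2\mu)},
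\]
which is the claim for $\lambda>1$. Jensen's inequality gives $D_1\le D_\lambda$, so letting $\lambda\downarrow1$ settles the remaining case.
\end{proof}

\end{document}
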